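\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\trans}{{\sf T}}
\newcommand{\EE}{{\rm E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{The exact minimax risk of eigenvector estimation in a spiked model with a small fraction of arbitrary outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The estimation of the signal direction in a real Gaussian spiked model, with one source of known power $p$ in unit white noise, is studied when a fraction $\eps$ of the $n$ samples are outliers and the dimension $N$ satisfies $N/n\to c$. The outliers are arbitrary, except that they do not depend on the legitimate samples; Huber's gross error model is included. For every $p>\sqrt c$ and every $\eps$ below a positive constant $\eps_0(p,c)$, we find the exact limit of the minimax risk over all estimators. It is given by a scalar equation involving the Fisher information of a mixture of two normal laws. The least favorable outliers are noise vectors orthogonal to the signal. The limit is attained by a randomized filter followed by an explicit M-estimator, whose weights increase with the size of the projection of a sample on the estimated direction. The filter is not computationally efficient.
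\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Random matrix theory describes exactly how well principal component analysis (PCA) performs when the dimension $N$ is comparable to the sample size $n$. Suppose that the samples are Gaussian with covariance $I_N+paa^\trans$, $\Vert a\Vert=1$, and that $N/n\to c$. The largest eigenvalue of the sample covariance matrix separates from the others when $p>\sqrt c$ \citep{BBP05,BAI06}, and the squared inner product between its eigenvector and $a$ tends to
\begin{align}
\label{eq:q0}
q^\circ(p,c)\triangleq\frac{(p^2-c)_+}{p(p+c)}
\end{align}
\citep{PAU07}. Without prior information on $a$, no estimator does better \citep{MIO17}.

A single impulsive sample is enough to invalidate \eqref{eq:q0}. For this reason \citet{COU15} replaced the sample covariance matrix by the robust estimator of scatter of \citet{MAR76}, and derived the counterpart of \eqref{eq:q0} for noise vectors of random amplitude. That article ends by asking which robust estimator should be preferred. \citet{MOR15} then analyzed Maronna's estimators in the presence of arbitrary deterministic outliers and compared several weight functions. Since \citet{HUB64}, the accepted way to settle such a question is to solve a minimax problem, that is, to exhibit the worst outliers, the best estimator and the value of the game. Huber did so for a location parameter. In the proportional regime, \citet{DON15} obtained minimax variances for Huber's regression estimators, in a model where only the scalar errors are contaminated.

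When whole vectors are contaminated, the results we know of give orders of magnitude. For fixed $p$, the minimax squared error in Huber's model is of order $N/n+\eps^2$ \citep{CHE18}. Tractable robust PCA algorithms are given by \citet{XU10} in the proportional regime, and by \citet{DIA23,DIA24} with errors of nearly optimal or optimal order in $\eps$. For symmetric spiked matrices, \citet{DIN23} show that recovery remains possible at any signal strength above the phase transition if the corrupted fraction is small enough, and \citet{IVK26} approximate the output of message passing up to an error that vanishes with this fraction. Several of these works allow the corruption to depend on the clean data, which we do not. None of them identifies the minimax risk for fixed $c>0$ and $\eps>0$. The rate $N/n+\eps^2$ does not even tell whether, at fixed $c$, outliers cost more than missing samples.

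In the present work we solve the minimax problem for one real source of known power $p>\sqrt c$, when $\eps$ is fixed and smaller than a constant $\eps_0(p,c)$. The worst outliers are not large. They are ordinary noise vectors from which the component along $a$ has been deleted. They cannot be reliably singled out, and to first order in $\eps$ each of them cancels the contribution of $2/p+c/p^2$ legitimate samples. The best estimator therefore gives less weight to the samples that have a \emph{small} projection on the estimated direction.

The main difficulty is to prove that no other configuration of $\eps n$ vectors does more harm. We design for this a filter which forces the retained outliers to pass a prescribed test, provided that Gaussian noise fails the test with exponentially small probability. Whenever the filter removes anything, its benefit exceeds its side effects, so that it costs nothing in the limit. The filter involves sums over all subsets of the data, and our result is information-theoretic.

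The model is introduced in Section~\ref{sec:model}. Section~\ref{sec:results} gives the minimax risk in Theorem~\ref{th:1}, the least favorable outliers in Theorem~\ref{th:2} and the minimax estimator in Theorem~\ref{th:3}. Section~\ref{sec:conclusion} discusses what is left open, and Section~\ref{sec:proof} contains the proofs.

{\it Notations}: We write $\Vert\cdot\Vert$ for the Euclidean and spectral norms, $\Vert\cdot\Vert_F$ for the Frobenius norm, and $\lambda_1(M)\geq\lambda_2(M)\geq\ldots$ for the eigenvalues of a symmetric matrix. A standard Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries, and $\gamma$ denotes its law in any dimension. The letter $g$ stands for an $\mathcal N(0,1)$ variable independent of everything else. Scalar functions act on vectors entrywise.

\section{Model and Motivation}
\label{sec:model}

We observe $y_1,\ldots,y_n\in\RR^N$ and wish to estimate a unit vector $a\in\RR^N$ up to its sign. The power $p>0$ and an integer $m_n$ are known.

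\begin{assumption}
\label{ass:y}
There is an unknown set $\mathcal B\subset\{1,\ldots,n\}$, with $|\mathcal B|\leq m_n$, such that
\begin{enumerate}
\item the legitimate samples $y_i$, $i\notin\mathcal B$, are independent with law $\mathcal N(0,I_N+paa^\trans)$;
\item the outliers $y_j$, $j\in\mathcal B$, are arbitrary deterministic vectors, which may depend on $a$.
\end{enumerate}
\end{assumption}

\begin{assumption}
\label{ass:c}
As $n\to\infty$, $N/n\to c\in(0,\infty)$ and $m_n/n\to\eps\in(0,1)$.
\end{assumption}

\begin{remark}[Application contexts]
By conditioning, the outliers may be random and mutually dependent, as long as they are independent of the legitimate samples. This covers impulsive samples $\sqrt p\,as_j+\sqrt{\tau_j}w_j$ with arbitrary amplitudes $\tau_j$, as in the outlier scenario of \citep{COU15}. It also covers an intermittent jammer who knows the direction $a$ and the estimator in use. Such outliers are often called oblivious \citep{CAN23}.
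\end{remark}

An estimator is a unit vector $\hat a$ computed from the data and, possibly, from independent random numbers. The minimax risk is
\begin{align*}
\mathcal R_n\triangleq\inf_{\hat a}\ \sup_{a,\ \mathcal B,\ (y_j)_{j\in\mathcal B}}\EE\left[1-(a^\trans\hat a)^2\right].
\end{align*}
We denote by $\mathcal R_n^{\rm H}$ the same quantity in Huber's model, where the samples are independent with law $(1-\eps)\mathcal N(0,I_N+paa^\trans)+\eps\nu$ and the supremum is over $a$ and all probability measures $\nu$ on $\RR^N$.

The answer involves a scalar mixture. For $q\in[0,1)$, let $f_q$ be the density of
\begin{align}
\label{eq:mixture}
(1-\eps)\,\mathcal N(0,1+pq)+\eps\,\mathcal N(0,1-q).
\end{align}
Its score and its Fisher information relative to $\mathcal N(0,1)$ are
\begin{align*}
S_q(x)\triangleq x+\frac{f_q'(x)}{f_q(x)},\qquad \mathcal I(q)\triangleq\int S_q(x)^2f_q(x)\,dx .
\end{align*}
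We define
\begin{align}
\label{eq:qstar}
q_*\triangleq\sup\left\{q\in[0,1)~:~\mathcal I(q)\geq\frac{cq^2}{1-q}\right\}.
\end{align}

\section{Main Results}
\label{sec:results}

\subsection{The minimax risk}

\begin{theorem}[Exact minimax risk]
\label{th:1}
For every $c>0$ and $p>\sqrt c$ there exists $\eps_0(p,c)>0$ with the following property. If Assumption~\ref{ass:c} holds with $\eps\leq\eps_0(p,c)$, then
\begin{align*}
\lim_{n\to\infty}\mathcal R_n=\lim_{n\to\infty}\mathcal R_n^{\rm H}=1-q_*,
\end{align*}
and $q_*$ is the largest solution in $(0,1)$ of $(1-q)\,\mathcal I(q)=cq^2$.
\end{theorem}

The formula is exact for each fixed $\eps\leq\eps_0$. Expanding it gives the price of robustness.

\begin{corollary}[Cost of an outlier]
\label{co:1}
In the setting of Theorem~\ref{th:1}, let $\theta\triangleq p-\eps(1+p)$. Then $0<q_*-q^\circ(\theta,c)\leq C\eps^2$ for some $C=C(p,c)$. In particular, as $\eps\to0$,
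\begin{align*}
1-q_*=\frac{c(1+p)}{p(p+c)}+\eps\,\frac{c(1+p)}{(p+c)^2}\left(1+\frac2p+\frac c{p^2}\right)+O(\eps^2).
\end{align*}
\end{corollary}

An oracle who discards the outliers has limiting risk $1-q^\circ(p,c/(1-\eps))$. Its expansion is the one above with the last parenthesis replaced by $1$. For $c=0.2$ and $p=1$, the values used in the histograms of \citep{COU15}, the oracle risk is $\frac13+\frac5{18}\eps+O(\eps^2)$ and the minimax risk is $\frac13+\frac89\eps+O(\eps^2)$.

\begin{remark}[Range of validity]
\label{rem:range}
Some restriction on $\eps$ in terms of $c$ is necessary. Fix $p$ and $\eps$ with $\theta>0$. Two directions at a small enough angle can produce the same contaminated law, so the minimax risk is bounded below by a positive constant independent of $c$ \citep{CHE18}. However, \eqref{eq:Ibounds} below gives $q_*\geq q^\circ(\theta,c)$, which tends to one as $c\to0$. For $p\leq\sqrt c$, the risk tends to one even without outliers.
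\end{remark}

\subsection{Least favorable outliers and minimax estimator}

The lower bound in Theorem~\ref{th:1} holds in a wider range.

\begin{theorem}[Least favorable outliers]
\label{th:2}
Let $p>0$ and let Assumption~\ref{ass:c} hold with $\eps<c$. Then $\liminf_n\mathcal R_n\geq1-q_*$ and $\liminf_n\mathcal R_n^{\rm H}\geq1-q_*$. The bound is obtained from outliers with law $\mathcal N(0,I_N-(1-\sigma^2)aa^\trans)$, by letting $\sigma\downarrow0$.
\end{theorem}

We now define the estimator. Let $\pi(x)$ be the conditional probability of the second component of \eqref{eq:mixture} given the value $x$, for $q=q_*$. It is even and decreasing in $|x|$, so that
\begin{align*}
H(x)\triangleq\frac{1+p}{1+pq_*}\,x\,(1-\pi(x))
\end{align*}
is an odd increasing bijection of $\RR$. Let $\rho$ be the even function such that $\rho(0)=0$ and
\begin{align}
\label{eq:rho}
\rho'(h)=\frac{h-H^{-1}(h)}{\chi_0},\qquad\chi_0\triangleq\frac c{p+c}.
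\end{align}

\begin{theorem}[Minimax estimator]
\label{th:3}
Let $p>\sqrt c$ and let Assumptions~\ref{ass:y} and~\ref{ass:c} hold with $\eps\leq\eps_0(p,c)$. Let $\hat J\subset\{1,\ldots,n\}$ be drawn according to the filter \eqref{eq:filter} of Section~\ref{sec:filter}, and let $\hat a$ maximize $\sum_{i\notin\hat J}\rho(y_i^\trans v)$ over unit vectors $v$. Then, for every $\tau>0$,
\begin{align*}
\sup_{a,\ \mathcal B,\ (y_j)_{j\in\mathcal B}}P\left((a^\trans\hat a)^2\leq q_*-\tau\right)\to0 .
\end{align*}
\end{theorem}

\begin{remark}[Link to robust estimators of scatter]
The vector $\hat a$ is an eigenvector of $\frac1n\sum_{i\notin\hat J}{\sf u}(y_i^\trans\hat a)y_iy_i^\trans$, where ${\sf u}(h)=\rho'(h)/h$. Maronna's weights decrease with the Mahalanobis distance, whereas ${\sf u}(h)$ increases with $|h|$. Constant weights do not reach the optimum. Indeed, for outliers with law $\mathcal N(0,I_N-aa^\trans)$, the law of the sample covariance matrix depends on the projections $a^\trans y_i$ only through their mean square, which tends to $1+\theta$. PCA then achieves $q^\circ(\theta,c)<q_*$.
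\end{remark}

\section{Concluding Remarks}
\label{sec:conclusion}

In fixed dimension, the damage done by a fraction of gross errors is a bias, which the outliers create by pulling the estimator in a chosen direction. Theorem~\ref{th:1} shows that the situation is different when $\eps$ is small relative to $c$. To pull the estimator, the outliers need a component along $a$, and this component carries information. Unless they are aligned strongly enough to be filtered out, the information outweighs the pull. Their best strategy is then to have no component along $a$ at all.

Several questions remain. We have not computed $\eps_0(p,c)$, and we do not know the minimax risk beyond it, where by Remark~\ref{rem:range} the bias can reappear. We do not know whether $1-q_*$ can be attained in polynomial time. Finally, we have treated one real source of known power, and legitimate samples with a common noise level. Complex data, several sources and the random noise amplitudes of \citep{COU15} are not covered.

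\section{Proof of the main results}
\label{sec:proof}

\subsection{Notations}

Except in Section~\ref{sec:lower} and in \eqref{eq:Ibounds}, we assume $p>\sqrt c$. The positive constants $C,b,b_1,b_2,b_3$ and those implied by $O(\cdot)$ depend only on $(p,c)$, and \emph{not on $\eps$}; $C$ and $b$ may change from line to line. Statements hold for $\eps$ below a threshold depending on $(p,c)$, and then for $n$ large enough. Terms $o(1)$ are uniform in $a$, in the outliers, and in the integers $j_0,j_1$ below.

The function ${\sf m}(\chi)=\chi^{-1}+c^{-1}(1-\chi)^{-1}$ decreases on $(0,\chi_+]$, where $\chi_+=\sqrt c/(1+\sqrt c)>\chi_0$. We set
\begin{align*}
\mu_0={\sf m}(\chi_0)=(1+p)\left(\tfrac1c+\tfrac1p\right),\quad\mu_+={\sf m}(\chi_+)=\left(1+\tfrac1{\sqrt c}\right)^2,\quad\Delta=\tfrac15(\mu_0-\mu_+),
\end{align*}
and we fix $\chi_1\in(\chi_0,\chi_+)$ and $\kappa\in(0,1)$ such that
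\begin{align}
\label{eq:constants}
{\sf m}(\chi_1)\geq\mu_0-\Delta,\qquad\kappa\mu_+\leq\frac\Delta2,\qquad(1+2\kappa)\chi_1\leq\frac{2c}{p+2c}.
\end{align}

We may assume $|\mathcal B|=m_n$, by conditioning on some legitimate samples and counting them as outliers. A \emph{reduced sample} is what remains after deleting $j_0$ given outliers and $j_1$ given legitimate samples, with $j_0+j_1\leq m_n$. It is a matrix $[Y_1,Z]$, where
\begin{align*}
Y_1=(I_N+paa^\trans)^{\frac12}G\in\RR^{N\times n_1},\qquad Z=[z_1,\ldots,z_m]\in\RR^{N\times m},
\end{align*}
$n_1=n-m_n-j_1$, $m=m_n-j_0$, $G$ is standard Gaussian and $Z$ is deterministic. We put $\alpha_1=n_1/N=1/c+O(\eps)$ and $\alpha_2=m/N=O(\eps)$. We write $F(v)=\frac1N\sum\rho(y^\trans v)$, the sum being over the columns $y$ of $[Y_1,Z]$, and $\hat v$ for a maximizer of $F$ on the unit sphere. Finally, $Z$ is called \emph{bounded} if $\Vert Z\Vert^2\leq(1+\kappa)N$.

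\subsection{Overall proof strategy}

We first study $\hat v$ for a reduced sample with bounded $Z$. Section~\ref{sec:stability} shows that $(a^\trans\hat v)^2$ is concentrated. Section~\ref{sec:equivalent} introduces a deterministic prediction $Q$ for it, and shows that $Q\geq q_*$ up to small errors, with a gain proportional to the number of deleted outliers. Section~\ref{sec:typical} proves that the prediction is correct, simultaneously for all $a$, when $Z$ lies in a set $\mathcal A_m$ whose complement has exponentially small Gaussian measure. The filter of Section~\ref{sec:filter} brings the outliers into $\mathcal A_m$. If it deletes $\delta n$ samples, the gain is of order $\delta$, while its dependence on the legitimate samples costs only $O(\delta^{3/2})$. Section~\ref{sec:lower} proves the lower bound.

Some ingredients have known origins. For samples that are Gaussian except along one hidden direction, with a \emph{given} law in that direction, the equation in \eqref{eq:qstar} and the optimal contrast function were obtained with the replica method; see \citep{REI96,BUH98}. The same construction gives optimal losses in regression \citep{BEA13}. The analysis of an M-estimator by message passing follows \citet{DON16}. The side channel and the cavity computation of Section~\ref{sec:lower} are standard in Bayesian inference; see, e.g., \citep{BAR19}. The idea of randomizing a selection to limit its dependence on the data comes from \citep{MCS07,DWO15}.

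\subsection{The scalar problem}
\label{sec:scalar}

Let $X$ have density $f_q$. Then $S_q(X)$ is the conditional expectation, given $X$, of $(1-\varsigma^{-2})X$, where $\varsigma^2$ is the variance of the component from which $X$ was drawn. Also, $\EE[X^2]=1+\theta q$ and $\EE[XS_q(X)]=\theta q$. The Cauchy--Schwarz and Jensen inequalities give, for all values of the parameters,
\begin{align}
\label{eq:Ibounds}
\frac{\theta^2q^2}{1+\theta q}\leq\mathcal I(q)\leq(1-\eps)\frac{p^2q^2}{1+pq}+\eps\frac{q^2}{1-q}.
\end{align}
For small $\eps$, it follows that $q^\circ(\theta,c)\leq q_*\leq q^\circ(p,\frac{c-\eps}{1-\eps})$. Hence $q_*=q^\circ(p,c)+O(\eps)$ and, by continuity, $(1-q_*)\mathcal I(q_*)=cq_*^2$.

The odds $\pi(x)/(1-\pi(x))$ equal $O(\eps)$ times a Gaussian function whose width is bounded above and below. So $x\pi(x)$ and its first three derivatives are uniformly $O(\eps)$. Since $(1+pq_*)/(1+p)=1-\chi_0+O(\eps)$, \eqref{eq:rho} yields
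\begin{align}
\label{eq:rhobounds}
\rho''=1+O(\eps),\qquad\rho'''=O(\eps),\qquad\rho''''=O(\eps)
\end{align}
uniformly on $\RR$. For $\chi\in[0,\chi_1]$, define the odd function $\psi_\chi$ by
\begin{align}
\label{eq:psi}
\psi_\chi(x)=\rho'(h),\qquad h=x+\chi\psi_\chi(x).
\end{align}
Then $(1-\chi)\psi_\chi(x)=x+\rho'(h)-h$. By \eqref{eq:rhobounds} and implicit differentiation,
\begin{gather}
\label{eq:psibounds}
\psi_\chi'=\frac1{1-\chi}+O(\eps),\qquad|\psi_\chi''|+|\psi_\chi'''|=O(\eps),\\
\label{eq:psichi}
\left|\partial_\chi[(1-\chi)\psi_\chi(x)]\right|+\left|\partial_\chi[(1-\chi)\psi_\chi'(x)]\right|=O(\eps)(1+|x|).
\end{gather}

Let $\phi=\chi_0\psi_{\chi_0}$. A direct computation gives $\phi(x)=H(x)-x=\frac{1-q_*}{q_*}S_{q_*}(x)$. For $X$ with density $f_{q_*}$, the equation for $q_*$ therefore gives $\EE[\phi(X)^2]=c(1-q_*)$ and $\EE[X\phi(X)-\phi'(X)]=\EE[\phi(X)S_{q_*}(X)]=cq_*$. Write $X_1=\sqrt{1+pq_*}\,g$ and $X_2=\sqrt{1-q_*}\,g$, and integrate by parts in each component. The two identities become
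\begin{align}
\label{eq:reference}
\begin{split}
(1-\eps)\EE[\phi(X_1)^2]+\eps\EE[\phi(X_2)^2]&=c(1-q_*),\\
(1-\eps)p\,\EE[\phi'(X_1)]-\eps\EE[\phi'(X_2)]&=c .
\end{split}
\end{align}

\subsection{Stability and concentration of the M-estimator}
\label{sec:stability}

\begin{lemma}
\label{le:stability}
Consider a reduced sample with bounded $Z$.
\begin{enumerate}
\item On an event $\Omega$ of probability at least $1-e^{-b_1n}$, for all unit vectors $v$ and all $\mu\geq\mu_0-2\Delta$,
\begin{align*}
\min_\pm\Vert v\pm\hat v\Vert\leq C\Vert\nabla F(v)-\mu v\Vert .
\end{align*}
\item If $P((a^\trans\hat v)^2\geq x)\geq\frac23$, then $P((a^\trans\hat v)^2\leq x-t)\leq2e^{-b_1nt^2}$ for all $t\geq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M=\frac1N(Y_1Y_1^\trans+ZZ^\trans)$ and
\begin{align*}
\Omega=\left\{\lambda_2(M)\leq\mu_++\Delta,\ \ \mu_0-\Delta\leq\lambda_1(M)\leq\mu_0+3\right\}.
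\end{align*}
By \citep{BAI06}, the median of $\lambda_1(\frac1NY_1Y_1^\trans)$ is $(1+p)(\alpha_1+1/p)+o(1)=\mu_0+O(\eps)$. Compressing $M$ to $a^\perp$ gives $\lambda_2(M)\leq(1+\kappa)\Vert\frac1NGG^\trans+\Pi\Vert$, where $\Pi$ is a projector of rank $m_n$ whose range contains that of $Z$. By rotation invariance, the law of this norm is unchanged if $\Pi$ projects on the range of an independent $N\times m_n$ standard Gaussian matrix $G'$. With probability tending to one, $\frac1NG'G'^\trans\succeq(1-O(\sqrt\eps))\Pi$ and $\frac1N\Vert[G,G']\Vert^2\leq\mu_++o(1)$ \citep{DAV01}. So the median of the norm is at most $\mu_++O(\sqrt\eps)$. Gaussian concentration of singular values and \eqref{eq:constants} then give $P(\Omega)\geq1-e^{-b_1n}$.

We now work on $\Omega$. By \eqref{eq:rhobounds}, $F(v)=\frac12v^\trans Mv+O(\eps)$ and $\Vert\nabla F(v)-Mv\Vert=O(\eps)$ on the sphere. Hence $\nabla F(\hat v)=\hat\mu\hat v$ with $\hat\mu\geq\mu_0-2\Delta=\mu_++3\Delta$. Let $r=\nabla F(v)-\mu v$. We may assume that $\Vert r\Vert\leq r_0$ for a small constant $r_0$. Since $\mu$ and $\hat\mu$ exceed $\lambda_2(M)+2\Delta$, both $v$ and $\hat v$ are within $C(\eps+r_0)$ of a top eigenvector $v_1$ of $M$, after a change of signs. The difference $w=v-\hat v$ is orthogonal to $v+\hat v$, so $|v_1^\trans w|\leq C(\eps+r_0)\Vert w\Vert$. Therefore
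\begin{align*}
\frac{\mu+\hat\mu}2\Vert w\Vert^2+w^\trans r&=w^\trans\left(\nabla F(v)-\nabla F(\hat v)\right)\\
&\leq(1+O(\eps))\,w^\trans Mw\leq(\mu_++2\Delta)\Vert w\Vert^2,
\end{align*}
which gives $\Vert w\Vert\leq\Vert r\Vert/\Delta$ and proves Item~1.

If $G$ and $\tilde G$ both belong to $\Omega$, the corresponding gradients differ on the sphere by at most $C\Vert G-\tilde G\Vert/\sqrt N$. By Item~1, $(a^\trans\hat v)^2$ is thus $C/\sqrt N$-Lipschitz on $\Omega$. Item~2 follows from Gaussian concentration around the set $\Omega\cap\{(a^\trans\hat v)^2\geq x\}$, which has probability at least $\frac12$, after decreasing $b_1$. \qed
\end{proof}

\subsection{A deterministic equivalent and its worst case}
\label{sec:equivalent}

Fix a reduced sample with bounded $Z$. The vector $\bar v$ below will play the role of the mean of $\hat v$. For $(\bar v,\chi)$ in the compact convex set $\mathcal K=\{\Vert\bar v\Vert\leq1\}\times[0,\chi_1]$, put
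\begin{align*}
Q=(a^\trans\bar v)^2,\qquad s=(1-\Vert\bar v\Vert^2)^{\frac12},\qquad\bar h=Z^\trans\bar v .
\end{align*}
Define $\bar\omega,\bar f\in\RR^m$ as the unique solution of
\begin{align}
\label{eq:omega}
\bar f_j=\EE[\psi_\chi(\bar\omega_j+sg)],\qquad\bar h_j=\bar\omega_j+\chi\bar f_j .
\end{align}
The map $x\mapsto\EE[\psi_\chi(x+sg)]$ is odd, with slope $(1-\chi)^{-1}+O(\eps)$. Hence $|\bar\omega_j|\leq|\bar h_j|$ and $\bar f=D\bar h$, where $D$ is diagonal, has entries $1+O(\eps)$ and is continuous on $\mathcal K$. With $\omega=\sqrt{1+pQ}\,g$, let
\begin{gather*}
d_1=\alpha_1\EE[\psi_\chi'(\omega)],\qquad d_2=\frac1N\sum_{j=1}^m\EE[\psi_\chi'(\bar\omega_j+sg)],\\
V=\alpha_1\EE[\psi_\chi(\omega)^2]+\frac1N\sum_{j=1}^m\Var[\psi_\chi(\bar\omega_j+sg)].
\end{gather*}

\begin{lemma}
\label{le:system}
There is $(\bar v,\chi)\in\mathcal K$, with $\chi\geq b$ and $s\geq b$, such that, for $\mu=\chi^{-1}+d_1+d_2$,
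\begin{align}
\label{eq:system}
s^2=\chi^2V,\qquad\mu\bar v=d_1(I_N+paa^\trans)\bar v+\frac1NZ\bar f .
\end{align}
It satisfies $\mu\geq\mu_0-2\Delta$ and
\begin{align}
\label{eq:gain}
Q\geq q_*+b_2\frac{j_0}n-C\frac{j_1}n-o(1).
\end{align}
\end{lemma}

\begin{proof}
{\it Existence.} Let $t=\chi/(1-\chi)$ and
\begin{align*}
k_1=\frac{c(1-\chi)d_1}{1+\chi d_2},\qquad k_2=\frac{c(1-\chi)^2V}{1+pQ},\qquad B=\frac{ZDZ^\trans}{N(1+\chi d_2)}.
\end{align*}
These are continuous on $\mathcal K$, with $k_1,k_2=1+O(\eps)$ and $0\preceq B\preceq(1+2\kappa)I_N$. For $\chi>0$, the system \eqref{eq:system} reads
\begin{align}
\label{eq:frozen}
1-\Vert\bar v\Vert^2=\frac{k_2t^2}c(1+pQ),\qquad(I_N-\chi B)\bar v=\frac{k_1pt}c\,(a^\trans\bar v)\,a .
\end{align}
Freeze $(k_1,k_2,B)$ at their values at some point of $\mathcal K$. Write $K=k_2/k_1^2$ and $x_l=a^\trans(I_N-\chi B)^{-l}a-1$ for $l=1,2$. The solutions of \eqref{eq:frozen} with $a^\trans\bar v>0$ are then given by
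\begin{gather}
\label{eq:solution1}
k_1pt(1+x_1)=c,\qquad\bar v=\frac{\sqrt Q}{1+x_1}(I_N-\chi B)^{-1}a,\\
\label{eq:solution2}
Q=\frac{(1+x_1)^2-Kc/p^2}{1+x_2+Kc/p}.
\end{gather}
As $\chi$ goes from $0$ to $\chi_1$, the product $k_1pt(1+x_1)$ increases strictly from $0$ to a value larger than $c$. Also $Kc/p^2<1$. So there is exactly one solution in $\mathcal K$, and it is continuous in $(k_1,k_2,B)$. We have defined a continuous map of $\mathcal K$ into itself, and Brouwer's theorem provides a solution of \eqref{eq:system}.

By \eqref{eq:constants}, the eigenvalues of $(I_N-\chi B)^{-1}$ lie in $[1,1+2c/p]$, so that
\begin{align}
\label{eq:x}
0\leq x_1\leq2c/p,\qquad0\leq x_2\leq2(1+c/p)x_1 .
\end{align}
Thus $\chi$ and $s$ are bounded below. Moreover $\mu={\sf m}(\chi)+O(\eps)\geq\mu_0-2\Delta$.

{\it Comparison with $q_*$.} Let $\mathcal Q(K)=(1-Kc/p^2)/(1+Kc/p)$. By \eqref{eq:solution2} and \eqref{eq:x},
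\begin{align}
\label{eq:mediant}
Q\geq\frac{1-Kc/p^2+2x_1}{1+Kc/p+2(1+c/p)x_1}\geq\mathcal Q(K)+bx_1,
\end{align}
because $K=1+O(\eps)$ and $\mathcal Q(1)<(1+c/p)^{-1}$. This is the step which shows that outliers gain nothing from a component along $a$.

It remains to control $K$. Let $k_l^0(\chi,Q,s^2,\alpha_1,\alpha_2)$ be the expression of $k_l$ with all $\bar\omega_j$ replaced by zero. The functions $x\mapsto\EE[\psi_\chi'(x+sg)]$ and $x\mapsto\Var[\psi_\chi(x+sg)]$ are even, and their second derivatives are $O(\eps)$ by \eqref{eq:psibounds}. By \eqref{eq:solution1}, $\frac1N\Vert\bar\omega\Vert^2\leq C\bar v^\trans B\bar v\leq Cx_1$. Hence
\begin{align*}
k_l=k_l^0(\chi,Q,s^2,\alpha_1,\alpha_2)+O(\eps x_1),\qquad l=1,2 .
\end{align*}
By \eqref{eq:psibounds}, \eqref{eq:psichi} and $\alpha_2=O(\eps)$, the partial derivatives of $k_l^0$ in $(\chi,Q,s^2)$ are $O(\eps)$. Those in $(\alpha_1,\alpha_2)$ are $O(1)$.

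Consider the reference point $(\chi_0,q_*,1-q_*,\frac{1-\eps}c,\frac\eps c)$, and let $K_*$ be the value of $K^0=k_2^0/(k_1^0)^2$ there. The identities \eqref{eq:reference} say that $k_1^0pt=c$ and $s^2=k_2^0t^2(1+pQ)/c$ at this point. These are the equations above with $x_1=x_2=0$, and in particular $q_*=\mathcal Q(K_*)$. The same equations express $(\chi,Q,s^2)$ as a Lipschitz function of $(k_1,k_2,x_1,x_2)$. With $\delta=(j_0+j_1)/n$, the distance $R$ from $(\chi,Q,s^2)$ to $(\chi_0,q_*,1-q_*)$ therefore satisfies $R\leq C(x_1+\delta+\eps R)+o(1)$. So $R\leq C(x_1+\delta)+o(1)$.

Finally, at $(\chi_0,q_*,1-q_*)$, the function $k_2^0$ increases with $\alpha_2$, and $-\partial_{\alpha_2}\log k_1^0=c/p+O(\eps)$. Thus $\partial_{\alpha_2}K^0\geq c/p$, and
\begin{align*}
K-K_*\leq-\frac cp\,\frac{j_0}N+C\frac{j_1}n+C\eps(x_1+\delta)+o(1).
\end{align*}
The derivative of $\mathcal Q$ near $1$ lies between two negative constants. For small $\eps$, the last display and \eqref{eq:mediant} give \eqref{eq:gain}. \qed
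\end{proof}

\subsection{Outliers that resemble noise}
\label{sec:typical}

\begin{proposition}
\label{pr:typical}
There are closed sets $\mathcal A_m\subset\RR^{N\times m}$, $0\leq m\leq m_n$, which depend only on the known parameters and are invariant under permutations of the columns, such that $\gamma(\mathcal A_m^c)\leq e^{-b_3n}$ and the following holds. For every unit vector $a$, every reduced sample with $Z\in\mathcal A_m$ and every $t\geq0$,
\begin{align*}
P\left((a^\trans\hat v)^2\leq q_*+b_2\frac{j_0}n-C\frac{j_1}n-o(1)-t\right)\leq2e^{-b_1nt^2}.
\end{align*}
\end{proposition}

The proof uses the state evolution theorem of \citet[Theorem~1]{BER20}, in the following special case. Let $W$ be an $N'\times n'$ standard Gaussian matrix, where $N'/N\to1$ and $n'/N$ has a positive limit. Let $\chi$ and $s$ have positive limits, let $d$ converge, and let $u^0$ be deterministic with $\Vert u^0\Vert=s+o(1)$. Let $\varphi_1,\ldots,\varphi_{n'}$ be deterministic functions, which may depend on $n$ but have a common Lipschitz constant, such that
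\begin{align}
\label{eq:SEhyp}
\frac{\chi^2}N\sum_i\EE[\varphi_i(sg)^2]=s^2+o(1),\qquad\frac1N\sum_i\EE[\varphi_i'(sg)]=d+o(1).
\end{align}
Starting from $f^{-1}=0$, iterate
\begin{align}
\label{eq:AMP}
\eta^k=W^\trans u^k-\chi f^{k-1},\quad f_i^k=\varphi_i(\eta_i^k),\quad u^{k+1}=\chi\left(\tfrac1NWf^k-du^k\right).
\end{align}
Let $(\zeta_k)_{k\geq0}$ be centered and jointly Gaussian, with $\EE[\zeta_0^2]=\lim s^2$, $\EE[\zeta_0\zeta_k]=0$ for $k\geq1$, and
\begin{align}
\label{eq:SE}
\EE[\zeta_{k+1}\zeta_{l+1}]=\lim_n\frac{\chi^2}N\sum_i\EE[\varphi_i(\zeta_k)\varphi_i(\zeta_l)].
\end{align}
We pass to a subsequence along which such limits exist. Then $(u^k)^\trans u^l\to\EE[\zeta_k\zeta_l]$ in probability. Consider also an inner product, divided by $N$, between two vectors, each of which is a uniformly Lipschitz coordinatewise function of finitely many $\eta^k$, with norm $O(\sqrt N)$ at zero. It differs by $o(1)$, in probability, from its expectation computed with $(\eta_i^k)_k$ replaced by $(\zeta_k)_k$. The cited theorem allows the maps to depend on time, so the iteration can be restarted from a new vector. The statement thus holds jointly for two runs that share $W$ and use different functions $\varphi_i$ and $\tilde\varphi_i$. Their cross-covariances obey \eqref{eq:SE} with the product $\varphi_i\tilde\varphi_i$, starting from the inner product of the initial vectors.

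Let $\Theta_n$ be the set of all tuples $\vartheta=(n_1,m,a,\bar v,\mu,d_1,\bar h/\sqrt N,\bar f/\sqrt N)$ produced by Lemma~\ref{le:system}, for all unit $a$ and all reduced samples with bounded $Z$. For $\tau>0$, we call $Z'\in\RR^{N\times m}$ \emph{$(\vartheta,\tau)$-typical} if $\Vert Z'\Vert\leq2\sqrt N$ and if there are random vectors $u\in\RR^N$ and $f\in\RR^m$, functions of $G$ and of an independent Gaussian vector, with two properties.
\begin{enumerate}
\item[(T1)] The vectors $u$ and $f/\sqrt N$ have means of norm at most $\tau$ and covariance matrices of norm at most $n^{-3/4}$.
\item[(T2)] With probability at least $\frac34$, each of the following is at most $\tau$, where $v=\bar v+u$:
\begin{gather*}
\big|\Vert v\Vert-1\big|+|a^\trans u|,\qquad\frac1{\sqrt N}\left\Vert\rho'(\bar h+Z'^\trans u)-\bar f-f\right\Vert,\\
\left\Vert\frac1NY_1\rho'(Y_1^\trans v)+\frac1NZ'f-\mu u-d_1(I_N+paa^\trans)\bar v\right\Vert .
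\end{gather*}
\end{enumerate}

\begin{lemma}
\label{le:AMP}
There is a sequence $\tau_n\to0$ such that, for all $\vartheta\in\Theta_n$, the $(\vartheta,\tau_n)$-typical matrices contain a Borel set $\mathcal T_\vartheta$ with $\gamma(\mathcal T_\vartheta)\geq\frac12$.
\end{lemma}

\begin{proof}
It is enough to prove this for a fixed $\tau>0$, along some subsequence of an arbitrary sequence $\vartheta\in\Theta_n$. We may thus assume that the scalar parameters converge. Let $\chi,s,\bar\omega,d_2$ be the quantities from which $\vartheta$ arises, and let $Z'$ be standard Gaussian and independent of $G$.

Let $U$ be a plane containing $a$ and $\bar v$, and let $\Pi$ project on $U^\perp$. Then $W=\Pi[Y_1,Z']$ is a standard Gaussian matrix on $U^\perp$. It is independent of the components of $[Y_1,Z']$ in $U$, on which we condition. Run \eqref{eq:AMP} with $d=d_1+d_2$, with $u^0=s\Pi g^0/\sqrt N$ for an independent standard Gaussian vector $g^0$, and with
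\begin{align*}
\varphi_i(x)&=\psi_\chi(y_i^\trans\bar v+x)&&\text{for a column $y_i$ of $Y_1$},\\
\varphi_j(x)&=\psi_\chi(\bar\omega_j+x)-\bar f_j&&\text{for the $j$-th column of $Z'$}.
\end{align*}
Since $y_i^\trans\bar v+sg$ has the law of $\omega$, the conditions \eqref{eq:SEhyp} follow from \eqref{eq:system} and the law of large numbers.

By \eqref{eq:SE} and \eqref{eq:psibounds}, the quantity $\EE[(\zeta_{k+1}-\zeta_k)^2]$ is multiplied at each step by at most
\begin{align*}
\frac{1+O(\eps)}c\left(\frac{\chi_1}{1-\chi_1}\right)^2,
\end{align*}
which is less than $1$ because $\chi_1<\chi_+$. So the limits in probability of $\Vert u^{k+1}-u^k\Vert$ and $\Vert f^k-f^{k-1}\Vert/\sqrt N$ tend to zero as $k\to\infty$. Fix a large $k$, let $u=u^k$, and let $f$ consist of the last $m$ entries of $f^k$. We have
\begin{align*}
W^\trans u=\eta^k+\chi f^k+\chi(f^{k-1}-f^k),\qquad\tfrac1NWf^k=\mu u+\chi^{-1}(u^{k+1}-u^k).
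\end{align*}
By the first identity, \eqref{eq:psi} and \eqref{eq:omega}, the vector obtained by stacking $\rho'(Y_1^\trans v)$ and $\rho'(\bar h+Z'^\trans u)-\bar f$ is within $C\Vert f^k-f^{k-1}\Vert$ of $f^k$. This bounds the second quantity in (T2). Together with the second identity, it bounds the component in $U^\perp$ of the vector in the third. For a unit vector $e\in U$, state evolution and Gaussian integration by parts give, in probability,
\begin{align*}
\tfrac1Ne^\trans[Y_1,Z']f^k&=\alpha_1\EE\left[(e^\trans y)\,\psi_\chi(y^\trans\bar v+sg)\right]+o(1)\\
&=d_1e^\trans(I_N+paa^\trans)\bar v+o(1),
\end{align*}
where $y$ is a legitimate sample. This bounds the component in $U$. Finally, $u\perp U$ and $\Vert u\Vert^2=s^2+o(1)$. For $k$ large enough, the three bounds of (T2) therefore hold with probability tending to one over $(G,g^0,Z')$.

We turn to (T1). Fix $Z'$ with $\Vert Z'\Vert\leq2\sqrt N$. The convex set $\{\Vert G\Vert\leq C\sqrt N,\ \Vert g^0\Vert\leq2\sqrt N\}$ has probability tending to one. On it, $u$ and $f/\sqrt N$ are bounded by a constant $C_k$ and are $C_k/\sqrt N$-Lipschitz in $(G,g^0)$. Redefine them outside this set by composing with the projection onto it. The Gaussian Poincar\'e inequality bounds their covariance matrices by $C_k^2/N$.

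For the means, let $(\tilde u,\tilde f)$ be computed from the same $Z'$ and an independent copy $(\tilde G,\tilde g^0)$. Then
\begin{align*}
\Vert\EE[u\,|\,Z']\Vert^2=\EE[u^\trans\tilde u\,|\,Z'],\qquad\Vert\EE[f\,|\,Z']\Vert^2=\EE[f^\trans\tilde f\,|\,Z'].
\end{align*}
Both runs are instances of \eqref{eq:AMP} for the matrix $\Pi[G,\tilde G,Z']$, with zero functions on the columns that they do not use. Only the columns of $Z'$ contribute to their cross-covariance, and for these $\EE[\varphi_j(sg)]=0$. The cross-covariance at equal times is initially zero, so it remains zero. Hence $u^\trans\tilde u\to0$ and $f^\trans\tilde f/N\to0$ in probability. By bounded convergence and Markov's inequality, (T1) and (T2) hold for a set of $Z'$ of measure tending to one. \qed
\end{proof}

\noindent{\it Proof of Proposition~\ref{pr:typical}.}
The continuous components of $\vartheta$ are bounded and have total dimension $O(n)$. So $\Theta_n$ contains a $1/n$-net with $e^{O(n\log n)}$ points. Consider the bounded matrices $Z\in\RR^{N\times m}$ whose Frobenius distance to $\mathcal T_\vartheta$ is at most $n^{3/4}$, for every $\vartheta$ of the net having this value of $m$. Let $\mathcal A_m$ be the set of all their column permutations. By Lemma~\ref{le:AMP} and Gaussian concentration,
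\begin{align*}
\gamma(\mathcal A_m^c)\leq e^{-\frac12(\sqrt{(1+\kappa)N}-\sqrt N-\sqrt{m_n})^2}+e^{O(n\log n)-\frac12n^{3/2}}\leq e^{-b_3n}.
\end{align*}

Take $Z\in\mathcal A_m$, with its columns suitably ordered, and any $a$. Let $\vartheta$ be given by Lemma~\ref{le:system}. There is a matrix $Z'$, typical for the nearest point of the net, such that $\Gamma=Z-Z'$ satisfies $\Vert\Gamma\Vert_F\leq2n^{3/4}$ and $\Vert\Gamma\Vert\leq4\sqrt N$. The quantities in (T2) are $C$-Lipschitz in $\vartheta$ when $\Vert G\Vert\leq C\sqrt N$ and $\Vert u\Vert\leq3$. So the corresponding $(u,f)$ makes them $o(1)$ for $\vartheta$ itself, with probability at least $\frac34-o(1)$. By (T1),
\begin{align*}
\frac{\EE\Vert\Gamma^\trans u\Vert^2}N+\frac{\EE\Vert\Gamma f\Vert^2}{N^2}\leq\frac2N\left(\Vert\Gamma\Vert^2\tau_n^2+n^{-3/4}\Vert\Gamma\Vert_F^2\right)=o(1).
\end{align*}
We can therefore replace $Z'$ by $Z$ in (T2). Since $\bar h+Z^\trans u=Z^\trans v$, \eqref{eq:system} gives
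\begin{align*}
\nabla F(v)=\frac1NY_1\rho'(Y_1^\trans v)+\frac1NZ(\bar f+f)+o(1)=\mu v+o(1),
\end{align*}
together with $\Vert v\Vert=1+o(1)$ and $(a^\trans v)^2=Q+o(1)$. By Item~1 of Lemma~\ref{le:stability}, $(a^\trans\hat v)^2\geq Q-o(1)$ with probability at least $\frac23$. Item~2 and \eqref{eq:gain} conclude. \qed

\subsection{The filter and the proof of Theorem~\ref{th:3}}
\label{sec:filter}

For $S\subset\{1,\ldots,n\}$, let $Y_S$ be the matrix of the samples indexed by $S$. For $|S|\leq m_n$, define
\begin{align*}
\Lambda(S)=\frac{e^{b_3n}}{m_n}\sum_{m=\max(|S|,1)}^{m_n}\gamma\left(\left\{\Xi\in\RR^{N\times(m-|S|)}~:~[Y_S,\Xi]\notin\mathcal A_m\right\}\right),
\end{align*}
where the term $m=|S|$ is the indicator of $Y_S\notin\mathcal A_m$. For $|J|\leq m_n$, let
\begin{align*}
L(J)=\frac1{|J|!}\sum_{\text{permutations of }J}\ \ \prod_{\text{cycles }S}\Lambda(S),\qquad L(\emptyset)=1 .
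\end{align*}
The filter draws $\hat J$ among the sets of size at most $m_n$, according to
\begin{align}
\label{eq:filter}
P(\hat J=J\,|\,y_1,\ldots,y_n)\ \propto\ w_{|J|}L(J),\qquad w_j=\left(\frac{j!}{n^j}\right)^{3A},\quad A=1+5p .
\end{align}

We need two properties of $L$. The first is that, for $i\notin J$,
\begin{align}
\label{eq:L1}
\int L(J\cup\{i\})\,\gamma(dy_i)\leq L(J).
\end{align}
Indeed, $\Lambda$ satisfies the same inequality and $\Lambda(\emptyset)\leq1$. Moreover, deleting $i$ from its cycle maps exactly $|J|+1$ permutations of $J\cup\{i\}$ to each permutation of $J$. The second property concerns a nonempty set $S$, disjoint from $J$, with $|J|+|S|\leq m_n$ and $Y_S\notin\mathcal A_{|S|}$. Keeping only the permutations that have a cycle with support $S$ gives
\begin{align}
\label{eq:L2}
L(J\cup S)\geq\frac{|J|!\,(|S|-1)!}{(|J|+|S|)!}L(J)\Lambda(S)\geq\frac{e^{b_3n}}{m_n^22^{m_n}}L(J).
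\end{align}

We compare the filter with the \emph{deterministic} probability measure on subsets of $\mathcal B$ given by $P_0(J_0)=w_{|J_0|}L(J_0)/\mathcal Z_0$. The normalizing constant in \eqref{eq:filter} is at least $\mathcal Z_0$.

For $i\notin\mathcal B$, write $a^\trans y_i=\sqrt{1+p}\,g_i$. The density of $y_i$ with respect to $\gamma$ is at most $e^{pg_i^2/2}$. Let $\Omega_1$ be the event that $\sum_{i\in S}g_i^2\leq10|S|\log(en/|S|)$ for every nonempty set $S$ of legitimate indices. Since $\EE[e^{g^2/4}]=\sqrt2$, a union bound gives $P(\Omega_1^c)\leq\sum_{j=1}^n(j/en)^j\to0$.

Let $J=J_0\cup J_1$, where $J_0$ consists of $j_0$ outliers and $J_1$ of $j_1$ legitimate samples, and put $\delta=(j_0+j_1)/n$. Then $w_{j_0+j_1}\leq\delta^{3Aj_1}w_{j_0}$. Let $E_J$ be any event that depends only on the legitimate samples outside $J_1$. Changing the law of $Y_{J_1}$ to $\gamma$ and applying \eqref{eq:L1} gives
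\begin{align*}
P\left(\{\hat J=J\}\cap\Omega_1\cap E_J\right)\leq P_0(J_0)\,\delta^{3Aj_1}\left(\frac{en}{j_1}\right)^{5pj_1}P(E_J).
\end{align*}
There are at most $(en/j_1)^{j_1}$ sets $J_1$ of size $j_1$. Summing over them, we get
\begin{align}
\label{eq:master}
\sum_{|J_1|=j_1}P\left(\{\hat J=J\}\cap\Omega_1\cap E_J\right)\leq P_0(J_0)\left(\frac{en\delta^3}{j_1}\right)^{Aj_1}\max_{|J_1|=j_1}P(E_J).
\end{align}
The middle factor is read as $1$ for $j_1=0$. It is always at most $e^{An\delta^3}$, and it is at most $e^{-j_1}$ when $j_1\geq e^2n\delta^3$. We apply \eqref{eq:master} to three classes of sets $J$.

{\it (i) Too many legitimate samples are deleted}, meaning that $j_1\geq e^2n\delta^3+\sqrt n$. Take for $E_J$ the sure event. These sets have total probability at most $ne^{-\sqrt n}$ on $\Omega_1$.

{\it (ii) The retained outliers fail the test}, meaning that $Y_{\mathcal B\setminus J_0}\notin\mathcal A_{m_n-j_0}$. By \eqref{eq:L2} and $\mathcal Z_0\geq w_{m_n}L(\mathcal B)$, we have $P_0(J_0)\leq m_n^22^{m_n}e^{-b_3n}/w_{m_n}$. Also $w_{m_n}\geq(m_n/en)^{3Am_n}$, and there are at most $2^{m_n}$ sets $J_0$. So these sets have total probability at most $\exp(-b_3n+C\eps\log(1/\eps)n)$ on $\Omega_1$. This tends to zero for small $\eps$.

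{\it (iii) All other sets.} Let $E_J$ be the event that $(a^\trans\hat v)^2\leq q_*-\tau$ for the reduced sample obtained by deleting $J$. Here $j_1<e^2n\delta^3+\sqrt n$ and $\delta\leq2\eps$, so that $b_2j_0/n-Cj_1/n\geq b_2\delta/2-o(1)$. Proposition~\ref{pr:typical} with $t=(b_2\delta+\tau)/2$ gives, for small $\eps$ and large $n$,
\begin{align*}
e^{An\delta^3}P(E_J)\leq2\exp\left(An\delta^3-\tfrac14b_1b_2^2n\delta^2-\tfrac14b_1n\tau^2\right)\leq2e^{-b_1n\tau^2/4}.
\end{align*}
The sum of \eqref{eq:master} over this class is at most $2ne^{-b_1n\tau^2/4}$.

All these bounds are uniform in $a$ and in the outliers. This proves Theorem~\ref{th:3}.

\subsection{Proof of Theorem~\ref{th:2}}
\label{sec:lower}

Fix $\eps'\in(0,\eps)$ and $\sigma\in(0,1)$. Constants in this section may depend on them. Let $e^\ell$ be the density of $(1-\eps')\mathcal N(0,1+p)+\eps'\mathcal N(0,\sigma^2)$ with respect to $\gamma$. Then $\ell$ is smooth and $|\ell'(x)|\leq C|x|$. Draw $a$ uniformly on the sphere and, given $a$, draw the samples independently with density $e^{\ell(a^\trans y)}$ with respect to $\gamma$. This is an instance of Huber's model. With probability tending to one, it also has at most $m_n$ outliers. Up to $o(1)$, its Bayes risk is therefore a lower bound on both $\mathcal R_n^{\rm H}$ and $\mathcal R_n$.

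Let $\xi$ have law $e^\ell\gamma$. Define $\tilde S_q$, $\tilde{\mathcal I}$ and $\tilde q$ in the same way as $S_q$, $\mathcal I$ and $q_*$, but from the law of $X=\sqrt q\,\xi+\sqrt{1-q}\,g$. The upper bound in \eqref{eq:Ibounds} holds for $\tilde{\mathcal I}$, with $\eps'$ in place of $\eps$. Since $\eps<c$, it keeps $\tilde q$ away from $1$, uniformly in $(\eps',\sigma)$. By continuity, $\limsup\tilde q\leq q_*$ as $\eps'\uparrow\eps$ and $\sigma\downarrow0$. It is thus enough to show that $\limsup_n\EE[(a^\trans\hat a)^2]\leq\tilde q$ for every sequence of estimators.

{\it Side information.} We give the statistician $n'$ samples, where $n<n'\leq n+\sqrt n$, and the vector $y_0=\sqrt r\,a+g^0$, where $g^0$ is standard Gaussian and $0\leq r\leq\sqrt N$. Let $\bar a$ and $\Sigma$ be the posterior mean and covariance of $a$. Let $\bar a_-$ and $\Sigma_-$ be the same objects when $y_1$ is left out. The Gaussian channel satisfies the standard identity $\frac d{dr}\EE\tr\Sigma=-\EE\Vert\Sigma\Vert_F^2$, and likewise for $\Sigma_-$. Moreover $\EE\Vert\bar a-\bar a_-\Vert^2=\EE\tr\Sigma_--\EE\tr\Sigma$, which telescopes in $n'$. Since $0\leq\tr\Sigma\leq1$, averaging over $(n',r)$ shows that we can choose them so that
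\begin{align}
\label{eq:pinning}
\EE\Vert\Sigma\Vert_F^2+\EE\Vert\Sigma_-\Vert_F^2+\EE\Vert\bar a-\bar a_-\Vert^2\to0 .
\end{align}
Put $Q_n=\Vert\bar a\Vert^2$ and $Q_n^-=\Vert\bar a_-\Vert^2$. By \eqref{eq:pinning}, the variables $Q_n^-$, $a^\trans\bar a$ and $a^\trans\bar a_-$ all differ from $Q_n$ by $o(1)$ in probability. For any estimator,
\begin{align*}
\EE[(a^\trans\hat a)^2]=\EE\left[(\bar a^\trans\hat a)^2+\hat a^\trans\Sigma\hat a\right]\leq\EE[Q_n]+o(1).
\end{align*}
We shall prove that any limit in law $Q$ of a subsequence of $Q_n$ satisfies $Q\leq\tilde q$ almost surely.

{\it Integration by parts on the sphere.} For a fixed vector $x$, the tangent field $a\mapsto(I_N-aa^\trans)x$ has divergence $-(N-1)a^\trans x$. We integrate this identity against the posterior law, with $x=\beta(Q_n)\bar a$ for a continuous function $\beta$ on $[0,1]$. The gradient of the log-likelihood is $\sum_i\ell'(a^\trans y_i)y_i+\sqrt r\,y_0$. Writing $\xi_1=a^\trans y_1$ and using exchangeability, we get
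\begin{align}
\label{eq:ward}
(N-1)\EE[\beta(Q_n)Q_n]=n'\,\EE\left[\beta(Q_n)\ell'(\xi_1)\left(y_1^\trans\bar a-\xi_1\,a^\trans\bar a\right)\right]+O(N^{3/4}).
\end{align}

{\it The cavity computation.} Let $\langle\cdot\rangle$ denote the posterior average when $y_1$ is left out. For a function $\varphi\in L^1(\gamma)$ on $\RR$, define
\begin{align*}
T\varphi(y)=\langle\varphi(a^\trans y)\rangle,\qquad T_0\varphi(y)=\EE_g\left[\varphi\left(\bar a_-^\trans y+\sqrt{1-Q_n^-}\,g\right)\right].
\end{align*}
Suppose first that $\varphi$ is bounded and continuous. Let $\mathcal C(x)=\EE[\varphi(g')\varphi(g'')]$, where $g',g''$ are jointly Gaussian standard variables with correlation $x$. With $a'$ an independent copy of $a$ under $\langle\cdot\rangle$,
\begin{align*}
\int(T\varphi-T_0\varphi)^2\,d\gamma=\langle\mathcal C(a^\trans a')\rangle-2\langle\mathcal C(a^\trans\bar a_-)\rangle+\mathcal C(Q_n^-).
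\end{align*}
Under $\langle\cdot\rangle$, both $a^\trans a'$ and $a^\trans\bar a_-$ have mean $Q_n^-$ and variance at most $3\Vert\Sigma_-\Vert_F$. So the expectation of the last display tends to zero. As $T$ and $T_0$ are contractions in $L^1$, density gives $\EE\int|T\varphi-T_0\varphi|\,d\gamma\to0$ for every $\varphi\in L^1(\gamma)$.

Take $\varphi_0(x)=e^{\ell(x)}$ and $\varphi_1(x)=xe^{\ell(x)}$. Given the other data, $y_1$ has density $T\varphi_0$, and $y_1^\trans\bar a=T\varphi_1(y_1)/T\varphi_0(y_1)$. The ratio $T_0\varphi_1(y)/T_0\varphi_0(y)$ equals $\eta(\bar a_-^\trans y,Q_n^-)$, for a fixed continuous function $\eta$ on $\RR\times[0,1]$. For every $K>0$,
\begin{align*}
\EE\left[|y_1^\trans\bar a-\eta|\,1_{|\eta|\leq K}\right]\leq\EE\int\left(|T\varphi_1-T_0\varphi_1|+K|T\varphi_0-T_0\varphi_0|\right)d\gamma\to0 ,
\end{align*}
where $\eta$ is evaluated at $(\bar a_-^\trans y_1,Q_n^-)$. On the other hand, conditioning on $a$ and the other data shows that
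\begin{align*}
\left(Q_n,\ \xi_1,\ \bar a_-^\trans y_1\right)\to\left(Q,\ \xi,\ Q\xi+\sqrt{Q(1-Q)}\,g\right)
\end{align*}
in law, with $Q$, $\xi$ and $g$ independent. The variable $y_1^\trans\bar a$ is a conditional expectation of $\xi_1$, so the terms of \eqref{eq:ward} are uniformly integrable. In the limit we obtain $c\,\EE[\beta(Q)Q]=\EE[\beta(Q)\Phi(Q)]$, where
\begin{align*}
\Phi(q)=\EE\left[\ell'(\xi)\left(\eta(\sqrt q\,X,q)-q\xi\right)\right].
\end{align*}
Since $\beta$ is arbitrary, $\Phi(Q)=cQ$ almost surely.

We have $\Phi(1)=0$, so $Q<1$. For $0<q<1$, Gaussian integration by parts gives
\begin{align*}
\eta(\sqrt q\,X,q)=\EE[\xi\,|\,X]=\sqrt q\,X+\frac{1-q}{\sqrt q}\tilde S_q(X),\qquad\EE[\ell'(\xi)\,|\,X]=\frac{\tilde S_q(X)}{\sqrt q}.
\end{align*}
The variable $\sqrt q\,X-q\xi$ is centered and independent of $\xi$. Hence $\Phi(q)=\frac{1-q}q\tilde{\mathcal I}(q)$. It follows that $(1-Q)\tilde{\mathcal I}(Q)=cQ^2$, and so $Q\leq\tilde q$. This proves Theorem~\ref{th:2}.

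\subsection{Proof of Theorem~\ref{th:1} and Corollary~\ref{co:1}}

Theorem~\ref{th:2} gives the lower bounds, and Theorem~\ref{th:3} gives $\limsup_n\mathcal R_n\leq1-q_*$. In Huber's model there are at most $\eps n+n^{2/3}$ outliers with probability tending to one. Conditioning on them and applying Theorem~\ref{th:3} with $m_n=\lfloor\eps n+n^{2/3}\rfloor$ gives the same bound for $\mathcal R_n^{\rm H}$. The equation for $q_*$ was obtained in Section~\ref{sec:scalar}. This proves Theorem~\ref{th:1}.

For the corollary, let $X$ have density $f_{q_*}$. Then
\begin{align*}
q_*^2\left(\frac c{1-q_*}-\frac{\theta^2}{1+\theta q_*}\right)=\mathcal I(q_*)-\frac{\theta^2q_*^2}{1+\theta q_*}=\min_{k\in\RR}\EE\left[(S_{q_*}(X)-kX)^2\right].
\end{align*}
The score $S_{q_*}(x)$ is a linear function plus a nonzero bounded multiple of $x\pi(x)$, so the right-hand side is positive and $O(\eps^2)$. The function $q\mapsto c/(1-q)-\theta^2/(1+\theta q)$ vanishes at $q^\circ(\theta,c)$ and has derivative at least $c$. Hence $0<q_*-q^\circ(\theta,c)\leq C\eps^2$. The expansion follows from
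\begin{align*}
\partial_pq^\circ(p,c)=\frac{c\,(p^2+2p+c)}{p^2(p+c)^2}.
\end{align*}

\end{document}
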